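\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{\textbf{A Short Proof of the $\varepsilon$-Nash Property in Incomplete Information Linear-Quadratic Mean-Field Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the $\varepsilon$-Nash theorem of Li, Nie, Wang and Yan for linear-quadratic mean-field games with unobserved common noise and controlled diffusions. As in their work, the coefficients are bounded, the state weights are nonnegative, the control weight is uniformly positive, and the open-loop strategies come from a solution of the consistency condition system. A deviating agent may observe all the individual noises, but not the common noise. The proof consists of one energy inequality and one exact identity for the cost, each obtained by a single use of It\^o's formula. For $N$ agents it gives $\varepsilon=O(1/N)$ in place of $O(1/\sqrt N)$. An instance of their network security model shows that this order cannot be improved in general.
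\end{abstract}

\section{Introduction}

Mean-field games (MFGs) go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. They replace a game among many weakly coupled agents by one control problem and a consistency condition. The replacement is justified by an $\varepsilon$-Nash theorem, which says that an agent of the finite population gains little by abandoning the limiting strategy. For the linear-quadratic (LQ) theory, see Bensoussan, Sung, Yam and Yung \cite{BSYY}.

Several authors have treated agents who see only part of the noise. Huang and Wang \cite{HW} and Bensoussan, Feng and Huang \cite{BFH} did so in the presence of common noise, and Li, Nie and Wu \cite{LNW} for diffusions depending on the state and the control. Li, Nie, Wang and Yan \cite{LNWY} combined these features. Their main result \cite[Theorem 2.3]{LNWY}, which is our subject, states that the decentralized strategies given by the consistency condition system form an $\varepsilon$-Nash equilibrium. Their proof gives $\varepsilon=O(1/\sqrt N)$.

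We know of three methods for proving such a result in LQ models. The first compares the $N$-agent cost with the limiting cost twice, with and without a deviation, and then invokes optimality in the limiting problem. It is the method of \cite{LNWY}, and it is still used in the recent papers \cite{FMP,ZZY}. In \cite{LNWY} it takes four lemmas, four Gronwall arguments, moment bounds uniform in $N$, a reduction to bounded deviations, and equations for the limiting state-average and for the filters. The second method is the closest to ours. Cong and Shi \cite{CS} and Cong, Shi and Wang \cite{CSW}, whose agents observe the noises driving their own states, expand the cost around the $N$-agent trajectory of the decentralized strategies. They discard the quadratic part by convexity and estimate the cross term by $O(1/\sqrt N)$. The third method analyzes the best response through Riccati equations whose dimension grows with $N$. In this way Huang and Yang \cite{HY} and Liu \cite{Liu} obtained the order $1/N$ for feedback strategies in other LQ models.

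Here we expand the cost around the \emph{limiting} trajectory and treat the error in the state-average as one more input, on the same footing as the control. This has three consequences.
\begin{itemize}
\item Firstly, the cross term can be computed exactly (Lemma \ref{identity}), and only one estimate on the states is needed (Lemma \ref{energy}). The moment bounds uniform in $N$, the reduction to bounded deviations and the limiting state of the deviating agent all disappear. No filtering equation or Riccati equation is used.
\item Secondly, the possible error of order $1/\sqrt N$ is the same with and without a deviation, so it cancels. Under the assumptions (A1)--(A2) of \cite{LNWY}, every solution of the consistency condition system therefore gives $\varepsilon=O(1/N)$, against all square-integrable deviations adapted to the individual noises (Theorem \ref{main}).
\item Finally, the order obtained is the best possible under these assumptions, as a scalar example shows (Theorem \ref{sharp}).
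\end{itemize}

The tools are classical. The coupling of the states with their limiting copies is that of Sznitman \cite{Sz}. The exponentially weighted norm is due to Bielecki \cite{Bi}, and it is also used in \cite{LNW} to solve a consistency system. Lemma \ref{identity} is the quadratic case of the computation behind the sufficient maximum principle \cite{YZ}. A version of that computation with a perturbed mean field appears in Carmona and Delarue \cite{CD}. Our contribution is the arrangement of these tools, and no result of \cite{LNWY} enters the proof.

Section \ref{sec2} sets up the game and the strategies, and Subsection \ref{sec2.2} contains the whole proof. Section \ref{sec3} treats the example.

\section{Incomplete Information LQ MFGs}\label{sec2}

Fix $T>0$, and let $W_0,W_1,W_2,\dots$ be independent real Brownian motions on a complete probability space. The common noise is $W_0$. For a population of size $N$, write $\F_t$, $\mathcal G_t$, $\F^i_t$ and $\F^{W_i}_t$ for the augmented natural filtrations of
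\[
(W_0,\dots,W_N),\qquad (W_1,\dots,W_N),\qquad (W_0,W_i),\qquad W_i,
\]
respectively. The space $L^2_{\F}$ consists of the $\F_t$-progressively measurable processes $f$ with $\E\int_0^T|f|^2dt<\infty$, and likewise for the other filtrations. We put $f^{(N)}=\frac1N\sum_{j=1}^Nf_j$ and usually omit the time variable.

Agent $i$ has a control $u_i$ in $\mathbb R^k$ and a state $x_i$ in $\mathbb R^n$, which solves
\begin{equation}\label{state}
\left\{
\begin{aligned}
dx_i={}&[Ax_i+Bu_i+\alpha x^{(N)}+b]dt+[Cx_i+Du_i+\beta x^{(N)}+\sigma]dW_i\\
&+[C_0x_i+D_0u_i+\beta_0x^{(N)}+\sigma_0]dW_0,\\
x_i(0)={}&x\in\mathbb R^n.
\end{aligned}
\right.
\end{equation}
The centralized and decentralized control sets are $\mathcal U^c_{ad}=L^2_{\mathcal G}$ and $\mathcal U_i=L^2_{\F^{W_i}}$. In terms of the quadratic form
\[
\Theta(y,w,v)=\frac12\E\Big\{\int_0^T\big[\langle Q(y-w),y-w\rangle+\langle Rv,v\rangle\big]dt+\langle Gy(T),y(T)\rangle\Big\},
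\]
the cost of agent $i$ is
\[
\mathcal J_i(u_i,u_{-i})=\Theta(x_i,x^{(N)},u_i),\qquad u_{-i}=(u_j)_{j\ne i}.
\]
All coefficients are deterministic, measurable in $t$ and of compatible sizes. The assumptions are those of \cite{LNWY}.
\begin{enumerate}
\item[(A1)] The functions $A,B,\alpha,b,C,D,\beta,\sigma,C_0,D_0,\beta_0,\sigma_0$ are bounded.
\item[(A2)] The matrices $Q(t),R(t),G$ are symmetric and bounded, with $Q(t)\ge0$, $G\ge0$ and $R(t)\ge rI$ for a constant $r>0$.
\end{enumerate}

We use two textbook facts (see \cite[Chapter 1]{YZ}), only for fixed $N$. A linear stochastic differential equation with bounded coefficients, a constant initial value and inputs in $L^2_\F$ has a unique solution $X$, and $\E\sup_t|X(t)|^2<\infty$. For two It\^o processes with constant initial values and with drifts and diffusions in $L^2_\F$, the stochastic integrals in It\^o's product formula have mean zero.

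\medskip\noindent
\textbf{Problem (I).} Find controls $u_1,\dots,u_N\in\mathcal U^c_{ad}$ such that each $u_i$ minimizes $\mathcal J_i(\cdot,u_{-i})$ over $\mathcal U^c_{ad}$.

\medskip
Freezing the state-average at a process $m\in L^2_{\F^{W_0}}$ gives the limiting state
\begin{equation}\label{lstate}
\left\{
\begin{aligned}
dz_i={}&[Az_i+Bu_i+\alpha m+b]dt+[Cz_i+Du_i+\beta m+\sigma]dW_i\\
&+[C_0z_i+D_0u_i+\beta_0m+\sigma_0]dW_0,\\
z_i(0)={}&x.
\end{aligned}
\right.
\end{equation}

\noindent
\textbf{Problem (II).} Minimize $J_i(u_i)=\Theta(z_i,m,u_i)$ over $\mathcal U_i$.

\subsection{Open-loop decentralized strategies}\label{sec2.1}

The strategies of \cite{LNWY} are
\begin{equation}\label{control}
\bar u_i(t)=R(t)^{-1}\,\E\big[(B^\top\bar p_i+D^\top\bar q_i+D_0^\top\bar q_{i,0})(t)\,\big|\,\F^{W_i}_t\big].
\end{equation}
Here $\bar z_i$ solves \eqref{lstate} with the control $\bar u_i$, the processes $\bar p_i,\bar q_i,\bar q_{i,0}\in L^2_{\F^i}$ solve
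\begin{equation}\label{adjoint}
\left\{
\begin{aligned}
d\bar p_i&=-\big[A^\top\bar p_i+C^\top\bar q_i+C_0^\top\bar q_{i,0}-Q(\bar z_i-m)\big]dt+\bar q_i\,dW_i+\bar q_{i,0}\,dW_0,\\
\bar p_i(T)&=-G\bar z_i(T),
\end{aligned}
\right.
\end{equation}
and
\begin{equation}\label{cc}
m(t)=\E[\bar z_i(t)\,|\,\F^{W_0}_t].
\end{equation}
Equations \eqref{lstate}--\eqref{cc} form the \emph{consistency condition system} \cite[(15)]{LNWY}, which does not involve $N$. Fix any solution for $i=1$. It is a functional of $(W_0,W_1)$, and agent $i$ uses the same functional of $(W_0,W_i)$. Thus all agents share the process $m$, and the variables $\bar z_i(t)$ are independent and identically distributed given $\F_t^{W_0}$. No other strategies are compatible with this $m$, by Remark \ref{verification} below.

\begin{remark}
The existence of a solution is implicit in \cite[Theorem 2.3]{LNWY}, since the strategies are otherwise undefined. That paper treats existence separately, under additional conditions, and it does not follow from (A1)--(A2). Indeed, take $n=2$, $k=1$, $T=3\pi/2$,
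\[
\alpha=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad B=e_1,\qquad R=1,\qquad G=e_1e_1^\top,\qquad x=e_2,
\]
with all other coefficients zero. For a solution, put $\mu=\E\bar z_1$ and $c=e_1^\top\mu(T)$. Then $\E\bar p_1\equiv-ce_1$ and $\dot\mu=\alpha\mu-ce_1$. Hence $c=-\sin T-c\sin T=1+c$, which is impossible. We need neither uniqueness of the solution nor any smallness condition.
\end{remark}

\subsection{$\varepsilon$-Nash Equilibrium Analysis for Problem (I)}\label{sec2.2}

\begin{definition}
The controls $\bar u_1,\dots,\bar u_N$ form an $\varepsilon$-Nash equilibrium of Problem (I) if there are numbers $\varepsilon=\varepsilon(N)\ge0$, tending to $0$ as $N\to\infty$, such that
\begin{equation}\label{nash}
\mathcal J_i(\bar u_i,\bar u_{-i})\le\mathcal J_i(u_i,\bar u_{-i})+\varepsilon\qquad\text{for all }1\le i\le N\text{ and }u_i\in\mathcal U^c_{ad}.
\end{equation}
\end{definition}

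Below, $K$ denotes constants that depend only on the data and on the chosen solution of the consistency condition system.

\begin{theorem}\label{main}
Assume \textup{(A1)--(A2)}, and let $\bar u_1,\dots,\bar u_N$ be the strategies \eqref{control} associated with a solution of the consistency condition system. Then \eqref{nash} holds for every $N\ge1$ with $\varepsilon=K/N$. In particular, these strategies form an $\varepsilon$-Nash equilibrium of Problem \textup{(I)}.
\end{theorem}

The proof rests on two lemmas about the equation satisfied by differences of states,
\begin{equation}\label{var}
\left\{
\begin{aligned}
dy_j={}&[Ay_j+Bv_j+\alpha w]dt+[Cy_j+Dv_j+\beta w]dW_j+[C_0y_j+D_0v_j+\beta_0w]dW_0,\\
y_j(0)={}&0,
\end{aligned}
\right.
\end{equation}
in which $v_j,w\in L^2_\F$ are free inputs. By (A1) there is $L>0$ such that, for all vectors $y,v,w$,
\[
2\langle y,Ay+Bv+\alpha w\rangle+|Cy+Dv+\beta w|^2+|C_0y+D_0v+\beta_0w|^2\le L(|y|^2+|v|^2+|w|^2).
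\]
We give $L^2_\F$ the equivalent Hilbert norm defined by $\|f\|^2=\E\int_0^Te^{-5Lt}|f(t)|^2dt$.

\begin{lemma}\label{energy}
Assume \textup{(A1)--(A2)}. The solutions $y_1,\dots,y_N$ of \eqref{var} satisfy
\begin{align}
\Theta(y_j,w,v_j)&\le K(\|v_j\|^2+\|w\|^2),\label{upper}\\
\|w\|&\le2\|w-y^{(N)}\|+\frac1N\sum_{j=1}^N\|v_j\|.\label{average}
\end{align}
\end{lemma}

\begin{proof}
It\^o's formula for $e^{-5Lt}|y_j(t)|^2$ gives
\[
e^{-5LT}\E|y_j(T)|^2+4L\|y_j\|^2\le L(\|v_j\|^2+\|w\|^2).
\]
This implies \eqref{upper}, since $Q,R,G$ are bounded. It also implies $\|y_j\|\le\frac12(\|v_j\|+\|w\|)$. By the triangle inequality,
\[
\|w\|\le\|w-y^{(N)}\|+\frac1{2N}\sum_{j=1}^N\|v_j\|+\frac12\|w\|,
\]
which is \eqref{average}.
\end{proof}

\begin{lemma}\label{identity}
Assume \textup{(A1)--(A2)}, and put $h_i=\alpha^\top\bar p_i+\beta^\top\bar q_i+\beta_0^\top\bar q_{i,0}+Q(\bar z_i-m)$. If $y_i$ solves \eqref{var} with $v_i\in\mathcal U^c_{ad}$ and $w\in L^2_\F$, then
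\begin{equation}\label{expansion}
\Theta(\bar z_i+y_i,\,m+w,\,\bar u_i+v_i)=J_i(\bar u_i)+\Theta(y_i,w,v_i)-\E\int_0^T\langle h_i,w\rangle dt.
\end{equation}
\end{lemma}

\begin{proof}
Put $g_i=B^\top\bar p_i+D^\top\bar q_i+D_0^\top\bar q_{i,0}$. In It\^o's formula for $\langle\bar p_i,y_i\rangle$, the terms containing $A$, $C$ and $C_0$ cancel, and there remains
\[
-\E\langle G\bar z_i(T),y_i(T)\rangle=\E\int_0^T\big[\langle Q(\bar z_i-m),y_i-w\rangle+\langle g_i,v_i\rangle+\langle h_i,w\rangle\big]dt.
\]
The variable $g_i(t)$ is $\F^i_t$-measurable, and $(W_j)_{j\ne0,i}$ is independent of $\F^i_t$. Hence, by \eqref{control},
\[
\E[g_i(t)\,|\,\mathcal G_t]=\E[g_i(t)\,|\,\F^{W_i}_t]=R(t)\bar u_i(t)\qquad\text{for a.e. }t.
\]
Since $v_i(t)$ is $\mathcal G_t$-measurable, we may replace $g_i$ by $R\bar u_i$ above. This gives
\[
\E\Big\{\int_0^T\big[\langle Q(\bar z_i-m),y_i-w\rangle+\langle R\bar u_i,v_i\rangle\big]dt+\langle G\bar z_i(T),y_i(T)\rangle\Big\}=-\E\int_0^T\langle h_i,w\rangle dt.
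\]
The left side is the cross term in the expansion of the quadratic form $\Theta$, so \eqref{expansion} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $i$ and $u_i\in\mathcal U^c_{ad}$. Let $(x_j)$ and $(\bar x_j)$ solve \eqref{state} under $(u_i,\bar u_{-i})$ and $(\bar u_i,\bar u_{-i})$, respectively. Put $v_i=u_i-\bar u_i$, $v_j=0$ for $j\ne i$, and
\[
y_j=x_j-\bar z_j,\qquad w=x^{(N)}-m,\qquad\bar y_j=\bar x_j-\bar z_j,\qquad\bar w=\bar x^{(N)}-m.
\]
Then $y_j$ and $\bar y_j$ solve \eqref{var} with inputs $(v_j,w)$ and $(0,\bar w)$, and
\[
w-y^{(N)}=\bar w-\bar y^{(N)}=\bar z^{(N)}-m.
\]
Given $\F^{W_0}_t$, the variables $\bar z_j(t)-m(t)$ are independent, identically distributed and, by \eqref{cc}, centered. So they are orthogonal, and $\|\bar z^{(N)}-m\|^2=\|\bar z_1-m\|^2/N$. Apply \eqref{average} to $(\bar y_j)$, and then to $(y_j-\bar y_j)$, whose inputs are $(v_j,w-\bar w)$. We get
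\begin{equation}\label{two}
\|\bar w\|\le\frac{2\|\bar z_1-m\|}{\sqrt N},\qquad\|w-\bar w\|\le\frac{\|v_i\|}N.
\end{equation}

The left side of \eqref{expansion} equals $\mathcal J_i(\bar u_i,\bar u_{-i})$ for the triple $(\bar y_i,\bar w,0)$, and $\mathcal J_i(u_i,\bar u_{-i})$ for the triple $(y_i,w,v_i)$. Subtracting the two identities gives
\[
\mathcal J_i(\bar u_i,\bar u_{-i})-\mathcal J_i(u_i,\bar u_{-i})=\Theta(\bar y_i,\bar w,0)+\E\int_0^T\langle h_i,w-\bar w\rangle dt-\Theta(y_i,w,v_i).
\]
Bound the first term by \eqref{upper} and \eqref{two}, the second by the Cauchy--Schwarz inequality and \eqref{two}, and the third by (A2). With $\kappa=e^{5LT}\|h_i\|$, which depends on neither $i$ nor $N$, we conclude that
\[
\mathcal J_i(\bar u_i,\bar u_{-i})-\mathcal J_i(u_i,\bar u_{-i})\le\frac KN+\frac\kappa N\|v_i\|-\frac r2\|v_i\|^2\le\frac KN+\frac{\kappa^2}{2rN^2}.\qedhere
\]
\end{proof}

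\begin{remark}\label{verification}
Optimality in Problem (II) was not assumed, and it follows from the same identity. For $w=0$, Lemma \ref{identity} reads $J_i(\bar u_i+v_i)=J_i(\bar u_i)+\Theta(y_i,0,v_i)$. So any $\bar u_i$ satisfying \eqref{lstate}--\eqref{adjoint} is the unique minimizer of $J_i$, and is therefore determined by $m$. The minimum is over all of $\mathcal U^c_{ad}$. This is the form of optimality used in the last step of the proof in \cite{LNWY}, although it is derived there only over $\mathcal U_i$.
\end{remark}

\section{Sharpness in the Network Security Model}\label{sec3}

In the model of \cite[Section 4]{LNWY}, the scalar $x_i$ is the security level of a user and $u_i$ is that user's investment. We take the instance
\begin{equation}\label{example}
dx_i=u_i\,dt+dW_i+dW_0,\quad x_i(0)=0,\qquad\mathcal J_i=\frac12\E\int_0^T\big[(x_i-x^{(N)})^2+u_i^2\big]dt.
\end{equation}
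Let $P(t)=\tanh(T-t)$, so that $\dot P=P^2-1$ and $P(T)=0$. Put
\[
\zeta_i(t)=\int_0^te^{-\int_s^tP(\tau)d\tau}dW_i(s).
\]
Then $d\zeta_i=-P\zeta_i\,dt+dW_i$ and $d(-P\zeta_i)=\zeta_i\,dt-P\,dW_i$. Hence the consistency condition system is solved by
\begin{equation}\label{solution}
m=W_0,\qquad\bar z_i=\zeta_i+W_0,\qquad\bar u_i=\bar p_i=-P\zeta_i,\qquad\bar q_i=-P,\qquad\bar q_{i,0}=0.
\end{equation}

\begin{theorem}\label{sharp}
For the game \eqref{example} and the strategies \eqref{solution}, there is $c>0$, depending only on $T$, such that for all $N\ge2$,
\[
\mathcal J_1(\bar u_1,\bar u_{-1})-\inf_{u_1\in\mathcal U^c_{ad}}\mathcal J_1(u_1,\bar u_{-1})\ge\frac cN.
\]
\end{theorem}

\begin{proof}
Put $Z(t)=\int_0^t\zeta_1ds$, $c_1=\E Z(T)^2$ and $c_2=\E\int_0^T(Z^2+\zeta_1^2)dt$. Both constants are positive, since $\E[\zeta_1(s)\zeta_1(t)]>0$ for $s,t>0$. Let
\[
a=1-\frac1N,\qquad\eta=\frac1N\sum_{j=2}^N\zeta_j,\qquad Y(t)=\int_0^t\eta\,ds.
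\]
The pair $(\eta,Y)$ is centered and independent of $\zeta_1$, and its second moments are $a/N$ times those of $(\zeta_1,Z)$. For $\theta\in\mathbb R$, the control $u_1=\bar u_1+\theta\eta$ belongs to $\mathcal U^c_{ad}$ and gives $x_1-x^{(N)}=a\zeta_1+a\theta Y-\eta$. Since $2\int_0^TY\eta\,dt=Y(T)^2$,
\begin{align*}
\mathcal J_1(\bar u_1,\bar u_{-1})-\mathcal J_1(u_1,\bar u_{-1})&=\frac12\E\Big[a\theta Y(T)^2-\theta^2\int_0^T(a^2Y^2+\eta^2)dt\Big]\\
&\ge\frac a{2N}(a\theta c_1-\theta^2c_2).
\end{align*}
Take $\theta=ac_1/(2c_2)$. As $a\ge\frac12$, the claim holds with $c=c_1^2/(64c_2)$.
\end{proof}

\end{document}
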